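# A sharp rotation threshold for inverse iteration applied to the strongly repulsive Gross–Pitaevskii equation in planar harmonic traps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the Gross–Pitaevskii eigenvalue problem for a rotating condensate in a planar harmonic trap of arbitrary fixed anisotropy. Inverse iteration with a very negative shift follows a gradient flow, so its outcome depends on which eigenfunctions are stable. We determine, to leading order for large repulsive coupling, the rotation speed at which a second stable state appears. Let $\Omega_c$ be the speed at which vortices enter the ground state. For fixed $\kappa<1/2$, large coupling and $|\Omega|\le\kappa\Omega_c$, the ground state is unique up to phase and every other eigenfunction is a strict saddle. No bound on the energy or on the number of vortices is assumed. For $\Omega=\kappa\Omega_c$ with fixed $1/2<\kappa<1$ and large coupling, there is a local minimizer with a vortex which is not a ground state. On sufficiently fine Galerkin spaces and for sufficiently negative shifts, inverse iteration therefore approximates the ground state from almost every start in the first case, and misses it from an open set of starts in the second.

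## 1. Introduction

Let $V(x)=x_1^2+\Lambda^2x_2^2$ be a harmonic trap in $\mathbb R^2$, with $\Lambda\ge1$ fixed. Given $b>0$ and $|\Omega|<1$, we consider the eigenvalue problem
$$-\Delta\psi+2i\Omega\,x^\perp\!\cdot\nabla\psi+V\psi+b|\psi|^2\psi=\lambda\psi,\qquad \|\psi\|_{L^2}=1. \tag{1.1}$$
Its solutions in $\mathcal H=\{\psi\in H^1(\mathbb R^2;\mathbb C):x\psi\in L^2\}$ are the critical points on the unit sphere of
$$\mathcal E(\psi)=\frac12\int|\nabla\psi|^2-2\Omega\,x^\perp\!\cdot j(\psi)+V|\psi|^2+\frac b2|\psi|^4,\qquad j(\psi)=\operatorname{Im}(\bar\psi\nabla\psi).$$
We call an eigenfunction *stable* if $\mathcal E''(\psi)[h,h]\ge\lambda\|h\|_{L^2}^2$ for all $h$ tangent to the sphere, and a *strict saddle* otherwise. Local minimizers are stable. Global minimizers exist by compactness and are called ground states.

After discretization, (1.1) takes the form $A(v)v=\lambda v$ with a scaling invariant matrix $A(v)$. Jarlebring, Kvaal and Michiels [10] introduced the inverse iteration
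$$v_{k+1}=\frac{(J(v_k)-\sigma I)^{-1}v_k}{\|(J(v_k)-\sigma I)^{-1}v_k\|},\qquad J(v)=\frac{\partial}{\partial v}\big(A(v)v\big), \tag{1.2}$$
and showed that it discretizes the imaginary time flow when $\sigma$ is very negative. They expected convergence independent of the start whenever this flow has only one stable stationary state. For their application, (1.1) with $\Lambda^2=1.2$, they left open when this is the case.

Later analyses do not decide the question. Damped iterations and gradient methods converge to some eigenfunction [3, 6, 8]. The limit is identified through positivity [8], which is lost under rotation, or locally near a ground state [7].

We answer the question for large $b$. Put
$$\lambda_b=\sqrt{2\Lambda b/\pi},\qquad \Omega_c=(1+\Lambda^2)\frac{\log\lambda_b}{\lambda_b}.$$
To leading order, $\Omega_c$ is the speed at which ground states acquire vortices [9]. Table 1 shows that the answer changes at $\Omega_c/2$.

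| | Rotation | Stable eigenfunctions | Iteration (1.2) |
|---|---|---|---|
| Theorem 4.2 | $\lvert\Omega\rvert\le\kappa\Omega_c$, $\kappa<\frac12$ | only the ground state, up to phase | approximates it from almost every start |
| Theorem 5.1 | $\Omega=\kappa\Omega_c$, $\frac12<\kappa<1$ | also a state with a vortex | misses it from an open set of starts |

*Table 1. Results for $b\ge b_0(\Lambda,\kappa)$. The last column (Theorem 6.1) assumes a fine Galerkin space and a sufficiently negative shift.*

The value $\Omega_c/2$ is predicted in the physics literature from the energy of a single vortex [5, 19]; see also [20, 25]. The rigorous results in [2, 9] concern global minimizers. Local minimizers with vortices were constructed in related settings in [12, 23], and Theorem 5.1 follows that approach. The main result is Theorem 4.2, which excludes all other stable states. Its closest relatives concern the Ginzburg–Landau equation with Neumann conditions and no trap, rotation or mass constraint. They assume a convex domain [14] or a logarithmic energy bound [24].

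Here there is no energy bound, so vortices could fill the whole condensate. Section 3 handles this by moving the solution along vector fields and adding the second variations, in the spirit of Lawson and Simons [17]. Two explicit fields, which preserve the mass to leading order, exclude large energies for every $\Lambda$. A dilation identity controls the edge of the condensate and gives the constant $1/2$. Section 4 turns the resulting energy estimate into uniqueness.

We write $x^\perp=(-x_2,x_1)$ and $\nabla^\perp=(-\partial_2,\partial_1)$. For complex numbers, $f\cdot g=\operatorname{Re}(\bar fg)$. The Jacobian of $w:\mathbb R^2\to\mathbb C$ is $\mu(w)=\frac12\operatorname{curl}j(w)$. Constants $c,C>0$ may depend on $\Lambda$, $\kappa$ and fixed test functions, but not on $b$ or on the eigenfunction.

## 2. Preliminaries and rescaled formulation

**Lemma 2.1 (Center of mass and size of the eigenvalue).** *Let $|\Omega|\le\frac12$ and $b\ge1$. Every eigenfunction satisfies $\int x|\psi|^2=0$. If it is stable, then $c\sqrt b\le\lambda\le C\sqrt b$.*

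*Proof.* Eigenfunctions are smooth and rapidly decreasing, by Kato's inequality and elliptic regularity. Let $z=\int x|\psi|^2$ and $P=\int j(\psi)$. Testing (1.1) with $ix_k\psi$ gives $P=\Omega z^\perp$. Testing with $\partial_k\psi$ gives $z_1=\Omega P_2$ and $\Lambda^2z_2=-\Omega P_1$. Hence $z=0$.

Testing with $\psi$ gives $\lambda\ge\int\frac34|x|^2|\psi|^2+b|\psi|^4\ge c\sqrt b$. For the upper bound, let $g$ be a real normalized bump of radius $R=b^{1/4}$. Some multiple $e^{i\alpha}g$ is tangent to the sphere at $\psi$. Stability then gives $\lambda\le C(R^{-2}+R^2+bR^{-2})$. ∎

From now on $|\Omega|\le\Omega_c$ and $b$ is large. Given $\lambda$ comparable to $\sqrt b$, set
$$\varepsilon=\lambda^{-1},\quad \tau=\varepsilon^{2/3},\quad \ell=|\log\varepsilon|,\quad \omega=\frac{\Omega\lambda}{1+\Lambda^2},\quad \mathbf u=\omega\nabla^\perp V,\quad a=1-V.$$
Thus $|\omega|\le C\ell$. The ellipse $D=\{a>0\}$ is the bulk of the condensate. We write the original wave function as
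$$\sqrt{\lambda/b}\;\exp\Big(i\Omega\,\frac{\Lambda^2-1}{\Lambda^2+1}\,x_1x_2\Big)\,\psi(x/\sqrt\lambda).$$
Then (1.1) becomes
$$-\Delta\psi+2i\mathbf u\cdot\nabla\psi+\varepsilon^{-2}(|\psi|^2-a_\varepsilon)\psi=0,\qquad\int|\psi|^2=b\varepsilon^2, \tag{2.1}$$
where $a_\varepsilon=a+\Omega^2|x|^2-\varepsilon^2|\mathbf u|^2=a+O(\varepsilon^2\ell^2|x|^2)$. The differential equation is the Euler–Lagrange equation of
$$F(\psi)=\frac12\int|\nabla\psi|^2-2\mathbf u\cdot j(\psi)+\varepsilon^{-2}\Big(\frac12|\psi|^4-a_\varepsilon|\psi|^2\Big).$$
For fixed mass, $F$ is an increasing affine function of $\mathcal E$.

Let $\eta$ be the unique positive solution in $\mathcal H$ of $-\varepsilon^2\Delta\eta+\eta^3=a_\varepsilon\eta$. It is even. Put $\rho=\eta^2$ and $\Pi=-x\cdot\nabla\log\rho$. As in [16], write
$$\psi=\eta w,\qquad s=|w|^2,\qquad W=\tfrac14(1-s)^2.$$
Then
$$F(\psi)-F(\eta)=G(w):=\int\tfrac12\rho|\nabla w|^2+\varepsilon^{-2}\rho^2W-\rho\,\mathbf u\cdot j(w),$$
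and solutions of (2.1) satisfy
$$-\operatorname{div}(\rho\nabla w)+2i\rho\,\mathbf u\cdot\nabla w+i(\mathbf u\cdot\nabla\rho)w=\varepsilon^{-2}\rho^2(1-s)w. \tag{2.2}$$
Stability means that
$$Q(\zeta):=\int\rho|\nabla\zeta|^2-2\rho\,\mathbf u\cdot j(\zeta)+\varepsilon^{-2}\rho^2\big((s-1)|\zeta|^2+2(w\cdot\zeta)^2\big)\ge0$$
whenever $\int\rho\,w\cdot\zeta=0$.

The following estimates are of a known type [9, 15]. They are proved in Appendix A. We write $a_\pm=\max(\pm a,0)$.

**Lemma 2.2 (The profile).** *There is a constant $K$ such that the following hold for small $\varepsilon$.*

(a) *For solutions of (2.1), $\eta+|\psi|\le C(a_++\tau)^{1/2}e^{-ca_-/\tau}$.*

(b) *On $\{a\ge K\tau\}$ we have $\rho\ge a/2$ and $|\nabla^k(\rho-a)|\le C\varepsilon^2(a^{-2-k}+\ell^2)$ for $k=0,1,2$.*

(c) *Everywhere, $|\nabla\log\rho|\le C\varepsilon^{-1}(|a|+\tau)^{1/2}$.*

(d) *On $\{a\le\frac12\}$ we have $\Pi\ge c/(a_++\tau)$.*

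In particular,
$$(1+|\Pi|)|\psi|^2\le Ce^{-ca_-/\tau},\qquad\int\rho=\frac{\pi}{2\Lambda}+O(\varepsilon), \tag{2.3}$$
$$\rho\ge c(a_++\tau)\exp\big(-C(a_-/\tau)^{3/2}\big)\quad\text{on }\{a\ge-1\}. \tag{2.4}$$
On compact subsets of $D$ we have $\rho=a+O(\varepsilon^2\ell^2)$ in $C^2$ and $|w|\le C$. Elliptic estimates at scale $\varepsilon$ give $|\nabla w|\le C/\varepsilon$ there.

We also use the vortex ball construction [11, 21] and the Jacobian estimate [13]; see [22, Chapters 4 and 6].

**Lemma 2.3 (Vortex balls).** *Let $w$ be smooth on a bounded open set $O$, and put $e_\delta=\frac12|\nabla w|^2+\delta^{-2}W$. Suppose that $\delta$ is small, $\int_Oe_\delta\le|\log\delta|^5$ and $\delta^{1/2}\le r\le1$. Then there are disjoint discs $B_i\subset O$ with centers $z_i$ and total radius at most $r$, on whose boundaries $w$ has degrees $d_i$, such that*
$$\int_{B_i}e_\delta\ge\pi|d_i|\Big(\log\frac r\delta-C\log|\log\delta|\Big),$$
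$$\Big|\int_O\zeta\mu(w)-\pi\sum d_i\zeta(z_i)\Big|\le Cr|\log\delta|^5\|\nabla\zeta\|_\infty$$
*for all Lipschitz $\zeta$ vanishing on $\partial O$.*

## 3. Energy properties of stable states

We measure the distance from $\psi$ to the profile by
$$E=\int(1+|\Pi|)\rho\,\big(|\nabla w|^2+\varepsilon^{-2}\rho W\big).$$
On $D$ the weight $(1+|\Pi|)\rho$ tends to $a+2V\ge1$, so it does not degenerate at the edge.

**Theorem 3.1 (Energy estimate).** *Let $0<\kappa<\frac12$, and choose $\gamma\in(0,\frac1{10})$ with $\kappa':=\kappa/(1-3\gamma)<\frac12$. For large $b$ and $|\Omega|\le\kappa\Omega_c$, every stable eigenfunction satisfies $E\le\varepsilon^{\gamma/2}$.*

The proof occupies this section. Suppose that $E>\varepsilon^{\gamma/2}$ along a sequence of stable eigenfunctions with $b\to\infty$. After passing to a subsequence, either $E/\ell^2\to\infty$ or $E\le C\ell^2$. We may also assume that
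$$E^{-1}\,\partial_jw\cdot\partial_kw\rightharpoonup M_{jk},\qquad E^{-1}\varepsilon^{-2}\rho W\rightharpoonup\nu$$
against $C_c(D)$. These are finite measures on $D$, and $M$ is positive semidefinite.

### 3.1. First and second variations

For a vector field $X$, define the Lie derivatives of scalar, vector and matrix densities by
$$\mathcal L_Xf=\operatorname{div}(fX),\qquad\mathcal L_X\mathbf p=\partial_k(X_k\mathbf p)-(\nabla X)\mathbf p,$$
$$\mathcal L_XS=\partial_k(X_kS)-(\nabla X)S-S(\nabla X)^T,$$
with summation over the components $k$ and $(\nabla X)_{jk}=\partial_kX_j$. Suppose $X$ has compact support and flow $\Phi_t$. A change of variables gives
$$\frac{d^k}{dt^k}G(w\circ\Phi_{-t})\Big|_{t=0}=\int\tfrac12\mathcal L_X^k(\rho I):\nabla w^T\nabla w+\varepsilon^{-2}\mathcal L_X^k(\rho^2)W-\mathcal L_X^k(\rho\mathbf u)\cdot j(w). \tag{3.1}$$
Since $w$ is critical, this vanishes for $k=1$ and equals $Q(X\cdot\nabla w)$ for $k=2$. If $X$ is supported in $D$, the first two terms divided by $E$ converge to
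$$\delta_k(X):=\int_D\tfrac12\mathcal L_X^k(aI):dM+a^{-1}\mathcal L_X^k(a^2)\,d\nu.$$

The decay of $\psi$ and Lemma 2.2(c) allow $X=x$ in the case $k=1$. This gives the dilation identity
$$\int\tfrac12\Pi\rho|\nabla w|^2+2(\Pi-1)\varepsilon^{-2}\rho^2W=\int(\Pi-2)\rho\,\mathbf u\cdot j(w). \tag{3.2}$$
By Lemma 2.2(d), there is a fixed $a_1>0$ with $\Pi\ge2$ on $\{a\le a_1\}$. On that set the left integrand is comparable to the integrand of $E$.

**Lemma 3.2 (Consequences of stability).**

(a) *For real $\chi\in C_c^\infty(D)$,*
$$4\varepsilon^{-2}\int\chi^2\rho^2W\le3\int\chi^2\rho(1-s)|\nabla w|^2+o(E). \tag{3.3}$$
*In particular, $\nu\le\frac34\operatorname{tr}M$.*

(b) *For $X\in C_c^\infty(D;\mathbb R^2)$, let $m=\frac12\int\operatorname{div}(\rho X)(1-s)$. Then*
$$Q(X\cdot\nabla w)\ge-C\big(\varepsilon^{-1}|m|\sqrt E+\varepsilon^{-2}m^2\big). \tag{3.4}$$
*The constant depends on $X$ only through its restriction to a fixed small disc $B$ about the origin.*

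*Proof.* For real $g$, some multiple $\zeta=e^{i\alpha}g$ satisfies the constraint, and $j(\zeta)=0$. Hence
$$\int\rho|\nabla g|^2+\varepsilon^{-2}\rho^2(3s-1)g^2\ge0. \tag{3.5}$$
Take $g=\chi(1-s)$, and also test (2.2) with $\chi^2(1-s)w$. Every term containing $\nabla\chi$ or $\mathbf u$ is $O(\varepsilon\ell E)$, because $1-s$ has local $L^2$ norm $O(\varepsilon\sqrt E)$. We obtain
$$\varepsilon^{-2}\int\chi^2\rho^2(1-3s)(1-s)^2\le\int\chi^2\rho|\nabla s|^2+o(E),$$
$$\varepsilon^{-2}\int\chi^2\rho^2s(1-s)^2=\int\chi^2\rho\Big((1-s)|\nabla w|^2-\tfrac12|\nabla s|^2\Big)+o(E).$$
Adding three times the second relation to the first proves (a).

For (b), put $\zeta=X\cdot\nabla w$, so that $\int\rho\,w\cdot\zeta=m$. Fix a nonzero real $g\in C_c^\infty(B)$ and let $\chi=g^2$. By (3.5), $\int\chi\rho s\ge c$. Therefore $\zeta-t\chi w$ satisfies the constraint for some $|t|\le C|m|$. We have $Q(\chi w)\le C\varepsilon^{-2}$. By (2.2), the associated bilinear form satisfies
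$$Q(\chi w,\zeta)=\int\Big(2\varepsilon^{-2}\rho^2\chi sw-\operatorname{div}(\rho\nabla\chi)w-2\rho\nabla\chi\cdot(\nabla w-i\mathbf uw)\Big)\cdot\zeta.$$
The first term equals $\frac12\varepsilon^{-2}\int\operatorname{div}(\rho^2\chi X)(1-s^2)$. All three terms are thus $O(\sqrt E/\varepsilon)$. Expanding $Q(\zeta-t\chi w)\ge0$ proves (3.4). ∎

### 3.2. The case of large energy

Suppose $E/\ell^2\to\infty$. By (2.3) and the Cauchy–Schwarz inequality, the rotation terms in (3.1) and (3.2) are $O(\ell\sqrt E)=o(E)$. Identity (3.2) then shows that a fixed fraction of $E$ lies in $\{a\ge a_1\}$. Together with Lemma 3.2(a), this gives $M\ne0$. We shall show that $M=0$.

*Step 1: behavior at the edge.* We have $\delta_1(Y)=0$ for $Y$ supported in $D$. This extends to all $Y$ smooth on $\bar D$. Indeed, a cutoff at depth $t$ changes $\delta_1(Y)$ by at most $C\operatorname{tr}M(\{a<t\})$, which tends to zero.

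Take $Y=-f(a)\nabla a$, where $f>0$ is smooth and nonincreasing, $f=1/t$ on $[0,t]$, $(af)'\ge0$ and $af\le2$. Then
$$\int_D\tfrac12(af)'|\nabla a|^2\,d\operatorname{tr}M-af'\,\nabla a\otimes\nabla a:dM+a^{-1}(a^2f)'|\nabla a|^2\,d\nu\le C,$$
since the remaining terms of $\delta_1(Y)$ have coefficients $O(af)$. All three integrands are nonnegative. Hence, for small $t$,
$$\operatorname{tr}M(\{a<t\})\le Ct. \tag{3.6}$$

*Step 2: two admissible fields.* Let
$$X^1=e_1-x_1x,\qquad X^2=\Lambda^{-1}a\,e_2.$$
They satisfy
$$X^1\!\cdot\nabla a=-2x_1a,\qquad\operatorname{div}(aX^1)=-5x_1a,$$
$$X^2\!\cdot\nabla a=-2\Lambda x_2a,\qquad\operatorname{div}(aX^2)=-4\Lambda x_2a.$$
We claim that $\delta_2(X^j)\ge0$.

Fix a small $t$. Choose $\chi(a)$ equal to $0$ for $a\le t^2$ and to $1$ for $a\ge t$, with $a|\chi'|+a^2|\chi''|\le C/|\log t|$. Put $X=\chi(a)X^j$. Then $\operatorname{div}(\rho X)$ is a constant multiple of $x_j\rho$, up to two errors. One is $O(|x|\rho)$ on $\{a\le t\}$, and the other is $o(1)$ on the support of $X$.

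By Lemma 2.1 and the evenness of $\rho$, we have $\int x_j\rho(1-s)=0$. Also
$$\int_{a\le t}|x|\rho|1-s|\le C\varepsilon\sqrt{tE}+O(e^{-ct/\tau}),$$
by the Cauchy–Schwarz inequality on $\{|a|\le t\}$ and Lemma 2.2(a) outside. Thus $|m|\le(C\sqrt t+o(1))\varepsilon\sqrt E$, and (3.4) gives $\delta_2(X)\ge-C\sqrt t$.

To remove the cutoff, use the product rule for symmetric $S$,
$$\mathcal L_{gY}S=g\mathcal L_YS+(Y\cdot\nabla g)S-Y\otimes S\nabla g-S\nabla g\otimes Y. \tag{3.7}$$
Since $X^j\cdot\nabla a=O(a)$, the coefficients of $\delta_2(X)-\delta_2(X^j)$ are bounded by $C(1+a|\chi'|^2)$. They are supported in $\{a\le t\}$. By (3.6), the difference is $O(t+1/|\log t|)$. Letting $t\to0$ proves the claim.

*Step 3: a negative combination.* We have $\mathcal L_{X^j}(a^2)=g_ja^2$ with $g_1=-7x_1$ and $g_2=-6\Lambda x_2$. Hence $\mathcal L_{X^j}^2(a^2)=\mathcal L_{g_jX^j}(a^2)$. Subtracting $\delta_1(g_jX^j)=0$ therefore eliminates $\nu$:
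$$\delta_2(X^j)=\int_DaS_j:dM,\qquad aS_j:=\tfrac12\big(\mathcal L_{X^j}^2-\mathcal L_{g_jX^j}\big)(aI).$$
The first Lie derivatives are
$$\mathcal L_{X^1}(aI)=a\begin{pmatrix}-x_1&x_2\\x_2&-3x_1\end{pmatrix},\qquad\mathcal L_{X^2}(aI)=a\begin{pmatrix}-4\Lambda x_2&2x_1/\Lambda\\2x_1/\Lambda&0\end{pmatrix}.$$
Differentiating again and using (3.7) gives
$$S_1=\begin{pmatrix}x_1^2-4&5x_1x_2\\5x_1x_2&2-8x_1^2+x_2^2\end{pmatrix},\qquad S_2=\begin{pmatrix}a-4\Lambda^2x_2^2&0\\0&4\Lambda^{-2}x_1^2-3a\end{pmatrix}.$$
The diagonal entries of $S_1+\frac32S_2$ are
$$-\tfrac52-\tfrac12x_1^2-\tfrac{15}2\Lambda^2x_2^2,\qquad-\tfrac52+\big(6\Lambda^{-2}-\tfrac72\big)x_1^2+\big(\tfrac92\Lambda^2+1\big)x_2^2.$$
As a quadratic form, its off-diagonal part is at most $\operatorname{diag}(8\Lambda^2x_2^2,\frac{25}8x_1^2)$. Since $\Lambda\ge1$,
$$S_1+\tfrac32S_2\le\big(\tfrac{45}8V-\tfrac52\big)I.$$
We now add the identity $0=\delta_1(x)=\int_D-V\,d\operatorname{tr}M+(2-6V)\,d\nu$ and use $\nu\le\frac34\operatorname{tr}M$. This gives
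$$0\le\int_D\Big[(1-V)\big(\tfrac{45}8V-\tfrac52\big)-V+\tfrac32(1-3V)_+\Big]\,d\operatorname{tr}M.$$
The bracket equals $-1+\frac{21}8V-\frac{45}8V^2$ for $V\le\frac13$, and $-\frac52+\frac{57}8V-\frac{45}8V^2$ for $V\ge\frac13$. Both quadratics are below $-\frac15$ everywhere. Hence $M=0$, a contradiction.

### 3.3. The case of moderate energy

Suppose $\varepsilon^{\gamma/2}<E\le C\ell^2$. Then
$$\int\rho|1-s|\le C\varepsilon\sqrt E+O(e^{-c/\tau}). \tag{3.8}$$
By (2.1) and (2.3), $\lambda/\lambda_b\to1$. Thus $|\omega|\le(\kappa+o(1))\ell$.

*Step 1: $\nu=0$.* We use a local Pohozaev argument, as in [4]. Fix $\chi\in C_c^\infty(D)$ and $\beta>0$. Let $Z$ be the set of points in $\operatorname{supp}\chi$ where $|1-s|\ge\beta$. Since $|\nabla w|\le C/\varepsilon$, each such point carries an amount $c_\beta$ of $\varepsilon^{-2}\int W$ within distance $\varepsilon$. Hence $Z$ is covered by disjoint discs of total radius at most $C_\beta\varepsilon\ell^2$.

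If $Z$ is nonempty, let these discs expand by the factor $e^t$ until their total radius is $\varepsilon^{1/2}$. Whenever two discs touch, merge them without changing the total radius [22, Chapter 4]. This takes time at least $\ell/3$. Put $e=|\nabla w|^2+\varepsilon^{-2}W$. The annuli swept out are disjoint, so at some time the discs $B_i$, with radii $r_i$, satisfy
$$\sum r_i\int_{\partial B_i}e\le CE/\ell.$$
On $B_i$, multiply (2.2) by $(x-z_i)\cdot\nabla w$, where $z_i$ is the center. Since $\mathbf u\cdot\nabla\rho=O(\varepsilon)$ locally in $D$, we get
$$\varepsilon^{-2}\int_{B_i}W\le Cr_i\int_{\partial B_i}e+Cr_i\ell\int_{B_i}e+C\varepsilon\int_{B_i}|\nabla w|.$$
Summation gives $\varepsilon^{-2}\int_ZW=o(E)$. It follows that $\int_Z|\nabla w|^2\le C\varepsilon^{-2}|Z|=o(E)$. The right side of (3.3) is therefore at most $C\beta E+o(E)$. As $\beta$ is arbitrary, $\nu=0$.

*Step 2: concentration at the origin.* Put $r=\varepsilon^\gamma$. Apply Lemma 2.3 on $O=\{a>r\}$ with $\delta=\varepsilon/r$. On this set $\int|\nabla w|^2\le CE$ and $\delta^{-2}\int W\le CrE$. Moreover $\log(r/\delta)=(1-2\gamma)\ell$ and $r\ell^6=o(E)$. Consequently
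$$2\Big|\omega\int\zeta\mu(w)\Big|\le\kappa'\int|\zeta||\nabla w|^2+o(E) \tag{3.9}$$
for all $\zeta$ that vanish outside $O$ and have bounded Lipschitz constant.

Consider the right side of (3.2). By (2.3), the complement of $O$ contributes $O(\ell\sqrt{rE})=o(E)$. On $O$, Lemma 2.2(b) gives
$$\tfrac12\Pi\rho=V+O(\varepsilon),\qquad(\Pi-2)\rho\,\mathbf u=-2\omega\nabla^\perp\zeta+O(\varepsilon\ell),$$
where $\zeta=aV-r(1-r)$ vanishes on $\partial O$. Integration by parts and (3.9) bound the right side of (3.2) by
$$4\omega\int_O\zeta\mu(w)+o(E)\le2\kappa'\int_OaV|\nabla w|^2+o(E).$$
On $\{a\ge a_1\}$ the term containing $W$ in (3.2) is $o(E)$, by Step 1. Hence
$$(1-2\kappa')\int_OV|\nabla w|^2+\tfrac12\int_{a\le r}\Pi\rho|\nabla w|^2+\varepsilon^{-2}\int_{a\le a_1}\Pi\rho^2W=o(E).$$
Thus all but $o(E)$ of the energy lies in any given neighborhood of the origin. So $\operatorname{tr}M$ is the unit point mass there.

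*Step 3: translation.* For $j=1,2$, choose $Y^j\in C_c^\infty(D;\mathbb R^2)$ equal to $e_j$ near the origin. Then
$$\sum_j\delta_2(Y^j)=\tfrac12\Delta a=-\tfrac12|\Delta a|.$$
Locally in $C^2$ we have $\rho\mathbf u=-\frac\omega2\nabla^\perp(a^2)+O(\varepsilon)$. Also $\mathcal L_Y\nabla^\perp f=\nabla^\perp(Y\cdot\nabla f)$. The two rotation terms in (3.1) therefore add up to
$$-\omega\int\zeta\mu(w)+o(E),\qquad\zeta=\sum_j(Y^j\cdot\nabla)^2(a^2),\qquad\zeta(0)=2\Delta a.$$
By (3.9),
$$\limsup E^{-1}\sum_jQ(Y^j\cdot\nabla w)\le\big(\kappa'-\tfrac12\big)|\Delta a|<0.$$
But $\nu=0$ gives $m=o(\varepsilon\sqrt E)$ in Lemma 3.2(b), so $Q(Y^j\cdot\nabla w)\ge-o(E)$. This contradiction completes the proof of Theorem 3.1. ∎

## 4. Uniqueness of the stable state

The energy estimate gives pointwise control on a region slightly larger than $D$. Where $\psi\ne0$, write
$$n=|\psi|^2,\qquad\mathbf q=j(\psi)/n-\mathbf u.$$
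Equation (2.1) implies $\operatorname{div}(n\mathbf q)=0$.

**Lemma 4.1 (Pointwise estimates).** *Under the assumptions of Theorem 3.1, $\lambda=\lambda_b(1+O(\varepsilon))$. Moreover, for some $\beta>0$ depending only on $\gamma$,*
$$\tfrac12\le|w|\le2,\qquad|\mathbf q|\le\varepsilon^{\beta-1}\sqrt n\qquad\text{on }\{a\ge-2\ell^{1/2}\tau\}.$$

*Proof.* The first claim follows from (2.1), (2.3) and the estimate (3.8).

On the stated region, (2.4) and Lemma 2.2(d) give
$$\rho\ge\varepsilon^{o(1)}(|a|+\tau),\qquad(1+|\Pi|)\rho\ge\varepsilon^{o(1)}.$$
Take a disc about a point of the region, with radius $r=\varepsilon(|a|+\tau)^{-1/2}$. By Theorem 3.1, the mean of $(1-s)^2+r^2|\nabla w|^2$ on this disc is at most $\varepsilon^{\gamma/2-o(1)}$.

Divide (2.2) by $\rho$, write $\rho(1-s)=\rho-n$, and rescale the disc to unit size. By Lemma 2.2(a,c), the result is a linear equation for $w$ with bounded coefficients. Thus $w$ is bounded in $C^{1,1/2}$ on the half disc. Interpolation bounds $|1-s|+r|\nabla w|$ at the center by a fixed positive power of $\varepsilon$. The claims follow, since $\mathbf q=j(w)/s-\mathbf u$ and $|\mathbf u|\le C\ell$. ∎

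**Theorem 4.2 (Uniqueness).** *Let $\Lambda\ge1$ and $0<\kappa<\frac12$. There is $b_0$ such that, for $b\ge b_0$ and $|\Omega|\le\kappa\Omega_c$, problem (1.1) has exactly one stable eigenfunction up to a constant phase. It is the ground state, and every other eigenfunction is a strict saddle.*

*Proof.* A ground state is stable, so it suffices to compare two stable eigenfunctions $\psi$ and $\tilde\psi$. Express both in the scaling associated with $\psi$, and put $\tilde n=|\tilde\psi|^2$.

Let $\mathcal Q$ be the Hermitian form of the operator $-\Delta+2i\mathbf u\cdot\nabla+\varepsilon^{-2}(n-a_\varepsilon)$, which annihilates $\psi$. With $h=\tilde\psi-\psi$,
$$F(\tilde\psi)-F(\psi)=\tfrac12\mathcal Q(h)+\tfrac14\varepsilon^{-2}\int(\tilde n-n)^2. \tag{4.1}$$
For a large constant $K_0$, chosen below, define
$$t=-a/\tau-K_0,\qquad\xi=e^{-\sqrt\ell},\qquad\vartheta=\min\{\pi/2,\ \xi(e^t-1)_+\}.$$
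On the support of $\cos\vartheta$, Lemma 4.1 applies to $\psi$, and we put $R=\tilde\psi/\psi$.

The two eigenvalues have ratio $1+O(\varepsilon)$. Hence, on $\{t\le1\}$, both $n$ and $\tilde n$ are comparable to $a_++\tau$. There we can write $R=|R|e^{i\theta}$ with $c\le|R|\le C$. Choose the phase of $\tilde\psi$ so that $\int_B\theta=0$. Define
$$\mathcal N=\int n\cos^2\!\vartheta\,|\nabla R|^2+\varepsilon^{-2}\int(\tilde n-n)^2+\tau^{-2}\int\sin^2\!\vartheta\,|h|^2.$$

Poincaré's inequality gives $\int_B(\theta^2+|R-1|^2)\le C\mathcal N$. Along rays from $B$ to $\{t=1\}$, the integral of $1/n$ is at most $C\ell$. The layer $\{|t|\le1\}$ has width $O(\tau)$, and $n=O(\tau)$ there. Integration along rays therefore gives
$$\tau^{-2}\int_{|t|\le1}n\big(\theta^2+|R-1|^2\big)\le C\ell\,\mathcal N. \tag{4.2}$$

We localize by
$$\mathcal Q(h)=\mathcal Q(h\cos\vartheta)+\mathcal Q(h\sin\vartheta)-\int|\nabla\vartheta|^2|h|^2.$$
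In the outer part the trap dominates, so
$$\mathcal Q(h\sin\vartheta)\ge\tfrac12K_0\tau^{-2}\int\sin^2\!\vartheta\,|h|^2.$$
In the inner part, the substitution $h=\psi(R-1)$ gives
$$\mathcal Q(h\cos\vartheta)=\int n\big|\nabla\big((R-1)\cos\vartheta\big)\big|^2+2T,\qquad T=\int n\cos^2\!\vartheta\;\mathbf q\cdot j(R-1).$$
The first integral is at least $\frac12\int n\cos^2\!\vartheta\,|\nabla R|^2-\int|\nabla\vartheta|^2|h|^2$. Furthermore,
$$|\nabla\vartheta|\le C_1\tau^{-1}\big(\sin\vartheta+\xi\,1_{\{0\le t\le1\}}\big),$$
where $C_1$ is independent of $K_0$ once $\varepsilon$ is small. Choose $K_0$ large enough to absorb the first term. By (4.2), the second contributes $O(\xi^2\ell\mathcal N)=o(1)\mathcal N$. Thus
$$F(\tilde\psi)-F(\psi)\ge c\mathcal N-|T|. \tag{4.3}$$

To estimate $T$, take a cutoff $\chi(t)$ equal to $1$ for $t\le-1$ and to $0$ for $t\ge0$. On its support, $\cos\vartheta=1$ and
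$$j(R-1)=(|R|^2-1)\nabla\theta+\nabla(\theta-\operatorname{Im}R),\qquad|\theta-\operatorname{Im}R|\le C(\theta^2+|R-1|^2).$$
By Lemma 4.1, the first term contributes to $\int\chi n\,\mathbf q\cdot j(R-1)$ at most
$$\varepsilon^\beta\int\chi\sqrt n\,|\nabla\theta|\;\varepsilon^{-1}|\tilde n-n|\le C\varepsilon^\beta\mathcal N.$$
In the second term we integrate by parts, using $\operatorname{div}(n\mathbf q)=0$. For $t\ge-1$ we have $|\mathbf q|\le C\varepsilon^\beta/\tau$ on the support of $\cos\vartheta$. By (4.2), this term contributes $O(\varepsilon^\beta\ell\mathcal N)$. The remaining part of $T$ is at most
$$C\varepsilon^\beta\sqrt{\mathcal N}\Big(\tau^{-2}\int_{t\ge-1}|h|^2\Big)^{1/2}\le C\varepsilon^\beta(\ell+\xi^{-2})^{1/2}\mathcal N.$$

Hence $|T|\le o(1)\mathcal N$, and (4.3) gives $F(\tilde\psi)-F(\psi)\ge c\mathcal N$. The masses agree, so $\mathcal E(\tilde\psi)\ge\mathcal E(\psi)$. Exchanging the two states gives equality. Therefore $\mathcal N=0$ and $h=0$. ∎

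## 5. A metastable vortex above the threshold

To leading order, a vortex at a point $z$ costs $\pi\ell\,(a(z)-\kappa a(z)^2)$. This function has a strict local minimum at the origin exactly when $\kappa>\frac12$.

**Theorem 5.1 (A second stable state).** *Let $\Lambda\ge1$, $\frac12<\kappa<1$ and $\Omega=\kappa\Omega_c$. For large $b$ there is an open subset $U$ of the unit sphere, in the topology of $\mathcal H$, such that*
$$\min\mathcal E<\inf_U\mathcal E<\inf_{\partial U}\mathcal E.$$
*The infimum over $U$ is attained by a local minimizer which has a vortex.*

*Proof.* Choose $\lambda$ so that $\int\rho=b\varepsilon^2$. By (2.3), this is possible with $\lambda/\lambda_b\to1$. Thus $\omega=(\kappa+o(1))\ell$, and $w=1$ is admissible with $G(1)=0$.

Fix a smooth $\zeta$ with $0\le\zeta\le1$, equal to $1$ near the origin and supported in $\{a>1/(2\kappa)\}$. Let
$$U=\{\mathcal D>\pi/2\},\qquad\mathcal D=\int\zeta\mu(w).$$
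The functional $\mathcal D=-\frac12\int\nabla^\perp\zeta\cdot j(w)$ is continuous along weakly convergent sequences.

*Upper bound.* Take $w=(x_1+ix_2)/\max(|x|,\varepsilon)$, multiplied by $1+O(\varepsilon^2)$ to restore the mass. Then $\mathcal D\to\pi$. Since $\int_D2aV|x|^{-2}=\pi$,
$$G(w)=\pi\ell\,(1-\kappa+o(1)). \tag{5.1}$$

*Lower bound.* Let $\psi=\eta w$ have the prescribed mass and satisfy $G(w)\le C\ell$. By density we may take $w$ smooth. Lemma 2.2 gives $2\varepsilon^2F(\eta)+\frac12\int a_+^2=O(\varepsilon^2\ell^2)$. Completing the squares in $F$ then yields
$$\int(|\psi|^2-a_+)^2+a_-|\psi|^2\le C\varepsilon^2\ell^2.$$
With $t=\ell^{-2}$, it follows that
$$\int|x|^2|\psi|^2\le C,\qquad\int_{a\le t}|x|^2|\psi|^2\le Ct^2.$$
The first bound and the Cauchy–Schwarz inequality in $G$ give
$$\int\rho|\nabla w|^2+\varepsilon^{-2}\rho^2W\le C\ell^2.$$
The second bound and Lemma 2.2(b) then give
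$$\int\rho\,\mathbf u\cdot j(w)=\omega\int_{a>t}(a^2-t^2)\mu(w)+O(1).$$

Apply Lemma 2.3 on $\{a>t\}$ with $\delta=\varepsilon\ell^2$ and $r=\ell^{-10}$. On each disc, $\rho=a(z_i)(1+o(1))$ uniformly. Since $a-\kappa a^2\ge(1-\kappa)a$, the relative errors can be absorbed, and
$$G(w)\ge(1-o(1))\,\pi\ell\sum|d_i|\big(a(z_i)-\kappa a(z_i)^2\big)-C, \tag{5.2}$$
$$\mathcal D=\pi\sum d_i\zeta(z_i)+o(1).$$
All terms of the sum in (5.2) are nonnegative. On the support of $\zeta$ we have $a-\kappa a^2\ge1-\kappa$, with equality only at the origin.

If $\mathcal D\ge2\pi/5$, some disc of nonzero degree has its center in this support. Then $G\ge\pi\ell(1-\kappa-o(1))>0$.

If also $\mathcal D\le3\pi/5$, there are two possibilities. Either the absolute degrees in the support add up to at least two, or there is a single disc with $\frac13\le\zeta(z_i)\le\frac23$. In both cases $G\ge\pi\ell(1-\kappa+c)$.

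Together with (5.1), this proves the two strict inequalities. The direct method gives a minimizer on $\{\mathcal D\ge\pi/2\}$, and it lies in $U$. It is therefore a smooth local minimizer, and it has a disc of nonzero degree. ∎

## 6. Application to inverse iteration

Let $\mathcal H_1\subset\mathcal H_2\subset\cdots$ be nontrivial finite-dimensional complex subspaces whose union is dense in $\mathcal H$. Regard $\mathcal H_N$ as a real Euclidean space with the $L^2$ inner product. Let $A(v)$ be the Galerkin restriction of
$$-\Delta+2i\Omega\,x^\perp\!\cdot\nabla+V+b|v|^2/\|v\|^2.$$
This matrix is symmetric and scaling invariant, as required in [10].

**Theorem 6.1 (Dependence on the starting vector).**

(a) *Fix $b$ and $\Omega$ as in Theorem 4.2, and a tolerance $\delta>0$. For all large $N$ there is $\sigma_N$ with the following property. For each $\sigma\le\sigma_N$ and almost every unit vector $v_0\in\mathcal H_N$, iteration (1.2) converges to a discrete eigenvector within $\mathcal H$-distance $\delta$ of a ground state.*

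(b) *Fix $b$ and $\Omega$ as in Theorem 5.1. For all large $N$ there are $\sigma_N$ and a nonempty open set of unit starting vectors from which, for $\sigma\le\sigma_N$, the limit of (1.2) has energy at least $\inf_U\mathcal E>\min\mathcal E$.*

*Proof.* For $\|v\|=1$, put $p=v^TA(v)v$. Then $g=A(v)v-pv$ is the gradient of $\mathcal E$ on the sphere. The identity $J(v)v=A(v)v$ from [10] gives
$$(p-\sigma)(J(v)-\sigma I)^{-1}v=v-(J(v)-\sigma I)^{-1}g.$$
With $h=-1/\sigma$ small, the iteration map therefore satisfies
$$\varphi(v)=v-hg+O(h^2\|g\|),\qquad\mathcal E(v)-\mathcal E(\varphi(v))\ge\tfrac h2\|g\|^2.$$
For an analytic energy, these descent conditions imply that every bounded orbit converges to a critical point [1].

The map $\varphi$ is $C^1$-close to the identity, so it is a local diffeomorphism. At an eigenvector, its derivative on the tangent space is $(\lambda-\sigma)(H+(\lambda-\sigma)I)^{-1}$, where $H$ is the Hessian on the sphere. At a strict saddle this derivative has an eigenvalue greater than one. For a local diffeomorphism, the starts that converge to such fixed points form a null set [18]. Thus almost every orbit converges to a stable discrete eigenvector.

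For (a), let $v_N$ be any sequence of stable discrete eigenvectors, with eigenvalues $\lambda_N$. The equation gives
$$\lambda_N\ge c\|v_N\|_{\mathcal H}^2+b\|v_N\|_{L^4}^4.$$
Testing stability with a suitable phase multiple of a fixed element of $\mathcal H_1$ gives $\lambda_N\le C_b(1+\|v_N\|_{L^4}^2)$. Hence $\lambda_N$ and $\|v_N\|_{\mathcal H}$ are bounded.

The embedding of $\mathcal H$ into $L^2\cap L^4$ is compact. So a subsequence converges weakly to a solution of (1.1). The equations show that the quadratic parts of the energies converge, so the convergence is strong. Every tangent vector at the limit is a limit of discrete tangent vectors, so the limit is stable. By Theorem 4.2 it is a ground state. This proves (a).

For (b), choose a level $e_*$ strictly between $\inf_U\mathcal E$ and $\inf_{\partial U}\mathcal E$. For large $N$, the set $\{v\in\bar U\cap\mathcal H_N:\mathcal E(v)\le e_*\}$ has nonempty interior in the discrete sphere. It is compact and contained in $U$. Each step has length $O(h)$ and does not increase the energy. For small $h$ the set is therefore invariant. ∎

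## 7. Concluding remarks

For strongly repulsive condensates in planar harmonic traps, the single stable state that [10] asks for is present up to $\Omega_c/2$, to leading order. Beyond that speed, and before vortices enter the ground state, inverse iteration can converge to a metastable vortex. The threshold predicted from one vortex thus holds among all eigenfunctions.

Theorems 4.2 and 5.1 concern the energy alone, so they also apply to other descent methods that avoid strict saddles. The results are asymptotic: the proof gives no explicit $b_0$, and it does not resolve the window $\Omega=(\frac12+o(1))\Omega_c$. The admissible shifts in Theorem 6.1 depend on the Galerkin space.

## References

1. P.-A. Absil, R. Mahony and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. 16 (2005).
2. A. Aftalion, R. L. Jerrard and J. Royo-Letelier, *Non-existence of vortices in the small density region of a condensate*, J. Funct. Anal. 260 (2011).
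3. R. Altmann, P. Henning and D. Peterseim, *The J-method for the Gross–Pitaevskii eigenvalue problem*, Numer. Math. 148 (2021).
4. F. Bethuel, H. Brezis and F. Hélein, *Ginzburg–Landau Vortices*, Birkhäuser, 1994.
5. Y. Castin and R. Dum, *Bose–Einstein condensates with vortices in rotating traps*, Eur. Phys. J. D 7 (1999).
6. Z. Chen, J. Lu, Y. Lu and X. Zhang, *On the convergence of Sobolev gradient flow for the Gross–Pitaevskii eigenvalue problem*, SIAM J. Numer. Anal. 62 (2024).
7. Z. Feng, P. Henning and Q. Tang, *Structure and symmetry of the Gross–Pitaevskii ground-state manifold*, arXiv:2603.28174.
8. P. Henning and D. Peterseim, *Sobolev gradient flow for the Gross–Pitaevskii eigenvalue problem: global convergence and computational efficiency*, SIAM J. Numer. Anal. 58 (2020).
9. R. Ignat and V. Millot, *The critical velocity for vortex existence in a two-dimensional rotating Bose–Einstein condensate*, J. Funct. Anal. 233 (2006).
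10. E. Jarlebring, S. Kvaal and W. Michiels, *An inverse iteration method for eigenvalue problems with eigenvector nonlinearities*, SIAM J. Sci. Comput. 36 (2014).
11. R. L. Jerrard, *Lower bounds for generalized Ginzburg–Landau functionals*, SIAM J. Math. Anal. 30 (1999).
12. R. L. Jerrard, *Local minimizers with vortex filaments for a Gross–Pitaevsky functional*, ESAIM Control Optim. Calc. Var. 13 (2007).
13. R. L. Jerrard and H. M. Soner, *The Jacobian and the Ginzburg–Landau energy*, Calc. Var. Partial Differential Equations 14 (2002).
14. S. Jimbo and Y. Morita, *Stability of nonconstant steady-state solutions to a Ginzburg–Landau equation in higher space dimensions*, Nonlinear Anal. 22 (1994).
15. G. Karali and C. Sourdis, *The ground state of a Gross–Pitaevskii energy with general potential in the Thomas–Fermi limit*, Arch. Ration. Mech. Anal. 217 (2015).
16. L. Lassoued and P. Mironescu, *Ginzburg–Landau type energy with discontinuous constraint*, J. Anal. Math. 77 (1999).
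17. H. B. Lawson and J. Simons, *On stable currents and their application to global problems in real and complex geometry*, Ann. of Math. 98 (1973).
18. J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, *First-order methods almost always avoid strict saddle points*, Math. Program. 176 (2019).
19. T. Rindler-Daller, *Vortices in rotating Bose–Einstein condensates confined in homogeneous traps*, Physica A 387 (2008).
20. D. S. Rokhsar, *Vortex stability and persistent currents in trapped Bose gases*, Phys. Rev. Lett. 79 (1997).
21. E. Sandier, *Lower bounds for the energy of unit vector fields and applications*, J. Funct. Anal. 152 (1998).
22. E. Sandier and S. Serfaty, *Vortices in the Magnetic Ginzburg–Landau Model*, Birkhäuser, 2007.
23. S. Serfaty, *On a model of rotating superfluids*, ESAIM Control Optim. Calc. Var. 6 (2001).
24. S. Serfaty, *Stability in 2D Ginzburg–Landau passes to the limit*, Indiana Univ. Math. J. 54 (2005).
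25. A. A. Svidzinsky and A. L. Fetter, *Stability of a vortex in a trapped Bose–Einstein condensate*, Phys. Rev. Lett. 84 (2000).

## Appendix A. Derivation of the profile estimates

We prove the four parts of Lemma 2.2.

(a) By Kato's inequality, both $f=\eta$ and $f=|\psi|$ satisfy
$$-\varepsilon^2\Delta f+f^3\le(a+\Omega^2|x|^2)f.$$
Let $m$ be the maximum of $(a+\Omega^2|x|^2)_+$ on the disc of radius $\tau$ about $x_0$. Then $m\le a_+(x_0)+C\tau$. The function
$$\sqrt m+\frac{3\varepsilon\tau}{\tau^2-|x-x_0|^2}$$
is a supersolution that blows up on the boundary of the disc. Hence $f(x_0)\le C(a_+(x_0)+\tau)^{1/2}$. On $\{a\le-\tau\}$, the function $C\tau^{1/2}e^{ca/\tau}$ is a supersolution for small $c$. This gives the decay.

(b) Let $a_0=a(x_0)\ge K\tau$ and write $\eta(x_0+a_0y)=\sqrt{a_0}\,f(y)$. On a fixed small disc,
$$-\hat\varepsilon^2\Delta f+f^3=\hat af,\qquad\hat\varepsilon^2=\varepsilon^2a_0^{-3}\le K^{-3}.$$
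Here $\hat a=a_\varepsilon/a_0$ lies in $[\frac12,2]$ and has bounded derivatives. Part (a) gives $f\le C$. For large $K$, small multiples of the first Dirichlet eigenfunction of the disc are subsolutions. Comparison gives $f\ge c$ on a smaller disc.

The difference $g=f-\sqrt{\hat a}$ satisfies
$$-\hat\varepsilon^2\Delta g+f(f+\sqrt{\hat a})\,g=\hat\varepsilon^2\Delta\sqrt{\hat a}.$$
The maximum principle gives $g=O(\hat\varepsilon^2)$ further inside, since boundary values are damped by $e^{-c/\hat\varepsilon}$. The first and second derivatives of $g$ satisfy, in turn, equations with zeroth-order coefficient $3f^2-\hat a\ge c$ and right side $O(\hat\varepsilon^2)$. The same argument bounds them by $C\hat\varepsilon^2$. Scaling back, and using $a_\varepsilon-a=O(\varepsilon^2\ell^2)$ in $C^2(\bar D)$, proves (b).

(c) On a disc of radius $\varepsilon(|a|+\tau)^{-1/2}$, the rescaled equation for $\eta$ is linear with a bounded potential, by (a). The Harnack inequality and the interior gradient estimate give (c).

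(d) For $K\tau\le a\le\frac12$ the claim follows from (b), after increasing $K$. Let $\mathcal T=-\varepsilon^2\Delta-a_\varepsilon+3\rho$. Differentiating the equation for $\eta$ gives
$$\mathcal T\eta=2\rho\eta,\qquad\mathcal T(\Pi\eta)=(4-8a_\varepsilon+4\rho)\eta.$$
The first identity shows that $\mathcal T$ obeys the maximum principle for decaying functions. On $\{a\le K\tau\}$ we have $\rho\le C\tau$. For small $c$, the function $(\Pi-c/\tau)\eta$ is therefore a supersolution there, and it is nonnegative on the boundary. Hence it is nonnegative throughout. ∎
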